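# A Square-Root Threshold for a Relaxed Extragradient Method That Leaves the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract :** The relaxed extragradient method of Siriyan and Kangtunyakarn uses a mapping $D$ that is inverse strongly monotone on a closed convex set $C$, but evaluates it at points outside $C$. We determine how much must be assumed there. A Lipschitz extension of $D$ can change the limit. For a monotone extension with a concave modulus of continuity $\omega$, we prove strong convergence in Hilbert space whenever $\omega(t)=o(\sqrt t)$. In finite dimensions we obtain a necessary and sufficient condition for convergence under all such extensions, for each set $C$, modulus $\omega$ and admissible choice of parameters. In particular, if the relative boundary of $C$ contains a segment, then all monotone $q$-Hölder extensions give the correct limit exactly when $q>1/2$. If it contains no segment, every modulus is allowed.

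**Keywords :** variational inequalities; inverse strongly monotone mappings; viscosity approximation; counterexample.

**2020 Mathematics Subject Classification :** 47H05; 47J25; 49J40.

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a mapping $S$, and $a^\pm=\max\{\pm a,0\}$ for $a\in\mathbb R$.

A mapping $D$ is *monotone* if $\langle Dx-Dy,x-y\rangle\ge0$ on its domain. It is *$d$-inverse strongly monotone on $C$*, where $d>0$, if
$$\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2,\qquad x,y\in C. \tag{1.1}$$
A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$. The solution set of the *variational inequality* for $D$ is
$$VI(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

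In 2008, Ceng, Wang and Yao [1] reduced a general system of two variational inequalities to the fixed point problem for
$$G=P_C(I-\lambda_1D_1)P_C(I-\lambda_2D_2).$$
In 2018, Siriyan and Kangtunyakarn [2] combined this mapping with the viscosity method of Marino and Xu [3]. Starting from $x_1\in C$, their scheme is
$$\begin{aligned}y_n&=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Gx_n,\\ x_{n+1}&=(1-\beta_n)x_n+\beta_nP_C(I-\lambda D)y_n.\end{aligned}\tag{1.2}$$
They stated the following result.

**Theorem 1.1** ([2, Theorem 3.1])**.** *Let $D,D_1,D_2:C\to H$ be inverse strongly monotone with constants $d,d_1,d_2$. Let $0<\lambda<2d$ and $0<\lambda_1,\lambda_2<2\min\{d_1,d_2\}$, and assume $\Im=F(G)\cap VI(C,D)\ne\emptyset$. Let $A$ be a convex combination of strongly positive operators with least coefficient $\bar\gamma$, let $f$ be a $\kappa$-contraction on $H$, and let $0<\gamma<\bar\gamma/(2\kappa)$. Assume that*

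(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\{\beta_n\}$ lies in a compact subset of $(0,1)$;*

(iii) *$\{\alpha_n\}$ and $\{\beta_n\}$ have bounded variation.*

*Then $\{x_n\}$ converges strongly to the point $z=P_\Im(I-A+\gamma f)z$.*

The point $y_n$ need not lie in $C$, so (1.2) requires an extension of $D$, and the proof in [2] applies (1.1) at $y_n$. That step is valid if the extension is $d$-inverse strongly monotone on all of $H$. One such extension is $DP_C+(I-P_C)/(2d)$, because $(I-2dD)P_C$ is nonexpansive. It costs one more projection in each step.

Often, however, $D$ is already given on $H$, for example as the gradient of a convex function, and (1.1) is known only on $C$. For bounded iterates the distance from $y_n$ to $C$ is $O(\alpha_n)$, which suggests that the values of $D$ outside $C$ do not affect the limit. We show that they do, and we find out how far the assumptions outside $C$ can be weakened.

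The same question arises for more familiar methods. When $G=I$ and $\beta_n=1$, the sequence $\{y_n\}$ follows Yamada's hybrid steepest descent method [4] for $P_C(I-\lambda D)$. If also $f=0$ and $A=I$, one obtains a case of the Tikhonov forward–backward method of Boţ, Csetnek and Meier [5]. These results use nonexpansiveness on the whole space.

One could instead treat the extension as a computational error. The usual conditions for anchored iterations ask that errors be summable, as in Xu [6], or of size $o(\alpha_n)$, as in Boikanyo and Moroşanu [7]. They do not cover even a Lipschitz extension, whose error is of order $\alpha_n$. Bruck's method [8] needs no inverse strong monotonicity, but its step sizes tend to zero. Recent examples of incorrect viscosity limits in [9] also involve a second vanishing parameter. Here $\lambda,\lambda_1,\lambda_2$ are constant.

In this paper, a *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We consider monotone mappings $D:H\to H$ satisfying (1.1) and
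$$\|Dy-DP_Cy\|\le\omega(\|y-P_Cy\|),\qquad y\in H. \tag{1.3}$$
Theorem 3.1 shows that only the *square* of the error $\omega(\alpha_n)$ has to be small compared with $\alpha_n$, in an averaged sense. If $C$ is rotund at $z$, as defined below, every modulus is allowed. Theorem 3.2 constructs matching counterexamples in which $D,D_1,D_2$ are gradients of convex functions. Together they give an exact criterion in finite dimensions (Corollary 3.3). Proposition 3.5 shows that monotonicity outside $C$ cannot be omitted.

## 2 Preliminaries

This section fixes the assumptions and proves two estimates that replace (1.1) outside $C$. The following assumptions are used throughout.

**(H1)** $D_i:C\to H$ is $d_i$-inverse strongly monotone and $0<\lambda_i<2d_i$ for $i=1,2$. The mapping $D:H\to H$ satisfies (1.1), $0<\lambda<2d$, and $\Im\neq\emptyset$.

**(H2)** $A$ is strongly positive with coefficient $\bar\gamma$, $f$ is a $\kappa$-contraction, $\gamma>0$, and $\mu:=\bar\gamma-\gamma\kappa>0$.

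**(H3)** $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<b\le\beta_n\le1$.

Put $T=P_C(I-\lambda D):H\to C$. The next lemma lists standard facts about projections, compositions of averaged mappings and strongly monotone variational inequalities.

**Lemma 2.1** (see [10])**.** *Assume* (H1) *and* (H2)*.*

(i) *$P_C$ is firmly nonexpansive. The restriction $T|_C$ is nonexpansive, and its fixed point set is $VI(C,D)$.*

(ii) *$G$ is nonexpansive, and there is $c>0$ with $\|Gx-w\|^2\le\|x-w\|^2-c\|x-Gx\|^2$ for $x\in C$ and $w\in F(G)$.*

(iii) *If $S:C\to C$ is nonexpansive, $w_n\in C$, $w_n\rightharpoonup w$ and $w_n-Sw_n\to0$, then $w\in F(S)$.*

(iv) *There is a unique $z\in\Im$ with $\langle\gamma f(z)-Az,w-z\rangle\le0$ for all $w\in\Im$. It is characterized by $z=P_\Im(I-A+\gamma f)z$.*

We call a nonnegative sequence $\{\delta_n\}$ *negligible* if for every $\varepsilon>0$ there is $N$ such that
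$$\sum_{k=m}^n\delta_k\le\varepsilon\Big(1+\sum_{k=m}^n\alpha_k\Big),\qquad n\ge m\ge N. \tag{2.1}$$
This is a form of the noise condition of Kushner and Clark [11]. Summable sequences and sequences of size $o(\alpha_n)$ are negligible, and so is the sum of two negligible sequences. The sequence $\{\alpha_n\}$ is not.

**Lemma 2.2.** *Assume* (H3)*. Let $\{\delta_n\}$ be negligible and let $c,K>0$. If a real sequence satisfies $l_{n+1}\le\max\{a,\ l_n-c\alpha_n+K\delta_n\}$ for all large $n$, then $\limsup l_n\le a$.*

*Proof.* Take $0<\varepsilon\le c/(2K)$, and take $N$ so large that (2.1) and the recursion hold from $N$ on. For $n\ge m\ge N$ we have
$$\sum_{k=m}^n(K\delta_k-c\alpha_k)\le K\varepsilon-\frac c2\sum_{k=m}^n\alpha_k .$$
Iterating the recursion gives $l_{n+1}\le K\varepsilon+\max\{a,\ l_N-\frac c2\sum_{k=N}^n\alpha_k\}$. Let $n\to\infty$ and then $\varepsilon\to0$. □

Let $V$ be the closed linear span of $C-C$, and let $\Pi$ be the orthogonal projection onto $V$. The relative interior $\operatorname{ri}C$ and the relative boundary are taken in the closed affine hull of $C$. Segments are understood to have positive length.

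We say that $C$ is *rotund at* $z\in C$ if for each $\rho>0$ there is $\sigma\in(0,1]$ such that every $p\in C$ with $\|p-z\|\ge\rho$ satisfies
$$\tfrac12(p+z)+u\in C\qquad\text{for all }u\in V,\ \|u\|\le\sigma. \tag{2.2}$$
This is local uniform rotundity relative to the affine hull. Balls and closed affine subspaces have it at every point.

**Lemma 2.3.** (i) *If $\dim H<\infty$ and the relative boundary of $C$ contains no segment, then $C$ is rotund at each of its points.*

(ii) *Suppose that $\operatorname{ri}C\ne\emptyset$ and that $0$ is the midpoint of a segment in the relative boundary. Then there are orthonormal vectors $\mathbf i,\mathbf j$ and $\ell\in(0,\frac12]$ such that $\langle x,\mathbf j\rangle\ge0$ on $C$ and*
$$P_C(\xi\mathbf i+h\mathbf j)=\xi\mathbf i+h^+\mathbf j\qquad\text{for }0\le\xi\le3\ell,\ h\le\ell. \tag{2.3}$$

*Proof.* (i) The midpoints $(p'+z)/2$, with $p'\in C$ and $\|p'-z\|=\rho$, form a compact subset of $\operatorname{ri}C$. Hence the relative balls of some radius $2\sigma\le2$ about them lie in $C$. If $\|p-z\|\ge\rho$, take $p'\in[z,p]$ at distance $\rho$ from $z$. Then $(p+z)/2$ is a convex combination of $p$ and $(p'+z)/2$, with weight at least $1/2$ on the latter. This gives (2.2).

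(ii) Let $\mathbf i$ be a unit vector along the segment. The set $\mathcal K=\bigcup_{s>0}s\operatorname{ri}C$ is an open convex cone in $V$, with $0\notin\mathcal K$ and $C\subseteq\overline{\mathcal K}$. Fix $u\in\mathcal K$, and let $\nu$ be the point of least norm in $u+\overline{\mathcal K}\subseteq\mathcal K$. Then $\nu\ne0$.

Since $\nu+\overline{\mathcal K}\subseteq u+\overline{\mathcal K}$, we have $\langle\nu,x\rangle\ge0$ on $C$. In particular $\nu\perp\mathbf i$. Put $\mathbf j=\nu/\|\nu\|$. The set $C$ contains $0$ and positive multiples of $\mathbf i$ and $\mathbf j$. For small $\ell$ it therefore contains $\xi\mathbf i+h\mathbf j$ whenever $0\le\xi\le3\ell$ and $0\le h\le\ell$. Formula (2.3) follows. □

Now fix $z\in C$ and $d'\in(\lambda/2,d)$. For $y\in H$ write
$$p=P_Cy,\qquad t=\|y-p\|,\qquad r=\|p-z\|,\qquad e=Dy-Dp .$$
We measure the failure of inverse strong monotonicity at $y$ by
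$$E(y)=\Big(d'\|\Pi(Dy-Dz)\|^2-\langle Dy-Dz,p-z\rangle\Big)^+ . \tag{2.4}$$
Both estimates below insert a point $w\in C$, and use monotonicity for the pair $(y,w)$ and (1.1) for the pair $(w,z)$.

**Lemma 2.4.** *Let $D:H\to H$ be monotone and satisfy* (1.1)*. For $\theta\in(0,1]$ put $m=\|e\|+\sqrt{\theta r\|e\|/d}$. Then*
$$E(y)\le\frac{dd'}{d-d'}\,m^2+\frac{tm}\theta .$$

*Proof.* Put $w_\tau=p+\tau(z-p)$ and $\varphi(\tau)=\langle Dy-Dw_\tau,p-z\rangle$. The function $\varphi$ is continuous, since $D$ is $1/d$-Lipschitz on $C$. Let $\tau$ be the least point of $[0,\theta]$ with $\varphi(\tau)\ge0$, and let $\tau=\theta$ if there is none. Write $w=w_\tau$.

In every case $\tau\varphi(\tau)\le0$, so
$$d\|Dp-Dw\|^2\le\tau\langle Dp-Dw,p-z\rangle=\tau\varphi(\tau)-\tau\langle e,p-z\rangle\le\theta r\|e\| .$$
Hence $\|Dy-Dw\|\le m$. If $\varphi(\tau)<0$, then $\tau=\theta$, and monotonicity gives
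$$0\le\langle Dy-Dw,y-w\rangle\le tm+\theta\varphi(\tau).$$
Thus $\varphi(\tau)\ge-tm/\theta$ in every case.

Since $w-z=(1-\tau)(p-z)$, inequality (1.1) gives $\langle Dw-Dz,p-z\rangle\ge d\|Dw-Dz\|^2$; for $\tau=1$ both sides vanish. Therefore
$$\langle Dy-Dz,p-z\rangle\ge d\|Dw-Dz\|^2-tm/\theta .$$
The result follows from $d'\|Dy-Dz\|^2\le d\|Dw-Dz\|^2+\frac{dd'}{d-d'}\|Dy-Dw\|^2$. □

If $C$ has room around the segment $[z,p]$, then $w$ can be moved off the segment, and the term of order $\|e\|^2$ disappears. The implicit choice of $w$ below is modelled on the resolvent argument for the Brøndsted–Rockafellar property of enlargements [12].

**Lemma 2.5.** *Let $D:H\to H$ be monotone and satisfy* (1.1)*, and suppose that $p$ satisfies* (2.2) *with $\sigma\in(0,1]$. There are $\eta,K>0$, depending only on $d,d',\sigma$, such that $\|e\|\le\eta$ implies*
$$E(y)\le K\,t\,(1+r)\sqrt{\|e\|}.$$

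*Proof.* Choose $d''\in(d',d)$ and $M>0$ such that
$$d'\|a+v\|^2\le d''\|a\|^2+\tfrac M2\|v\|^2,\qquad a,v\in H. \tag{2.5}$$
Choose $\theta_0\in(0,\frac12]$ with $M\theta_0\le d\sigma/2$ and $2M\theta_0^2\le d-d''$. Put $\theta=\theta_0/(1+r)$ and $\eta=\min\{1,\sigma/(2M)\}$.

For $u$ in the ball $U=\{u\in V:\|u\|\le\sigma\}$, the point
$$w(u)=p+\theta(z-p+u)=(1-2\theta)p+2\theta\cdot\frac{p+z+u}2$$
belongs to $C$, and $\|w(u)-p\|\le\theta_0$. The mapping $u\mapsto M\Pi(Dy-Dw(u))$ sends $U$ into itself, because $M(\|e\|+\theta_0/d)\le\sigma$. Its Lipschitz constant is at most $M\theta/d\le1/2$. Let $u$ be its fixed point, and write
$$w=w(u),\qquad v=Dy-Dw,\qquad a=Dw-Dz,$$
so that $u=M\Pi v$.

Monotonicity gives $\langle v,p-w\rangle\ge-t\|v\|$. If $\langle v,p-w\rangle<0$, then
$$d\|Dp-Dw\|^2\le\langle v-e,p-w\rangle\le\|e\|,$$
and so $\|v\|\le K_0\sqrt{\|e\|}$ with $K_0=1+d^{-1/2}$. In either case $\langle v,p-w\rangle\ge-K_0t\sqrt{\|e\|}$. Since $p-w=\theta(p-z-M\Pi v)$, this means
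$$\langle v,p-z\rangle\ge M\|\Pi v\|^2-K_0t\sqrt{\|e\|}/\theta. \tag{2.6}$$

Next, $w-z=(1-\theta)(p-z)+\theta M\Pi v$. By (1.1),
$$\langle a,p-z\rangle\ge d\|a\|^2-2\theta_0M\|a\|\|\Pi v\|\ge d''\|a\|^2-\tfrac M2\|\Pi v\|^2. \tag{2.7}$$
Add (2.6) and (2.7), and apply (2.5) to $\Pi a$ and $\Pi v$. Since $a+v=Dy-Dz$, the assertion follows with $K=K_0/\theta_0$. □

## 3 Main Results

**Theorem 3.1.** *Assume* (H1)–(H3)*, and let $z=P_\Im(I-A+\gamma f)z$. Let $D$ be monotone on $H$ and satisfy* (1.3) *for a modulus $\omega$. Suppose that one of the following holds:*

(a) *the sequence $\{\omega(\alpha_n)^2\}$ is negligible, as it is whenever $\omega(t)=o(\sqrt t)$ for $t\downarrow0$;*

(b) *$C$ is rotund at $z$.*

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ defined by* (1.2) *converges strongly to $z$.*

*Proof.* Put $g_n=Gx_n$, $s_n=\|x_n-z\|^2$ and $R_n=\sqrt{1+s_n}$. Let $p_n,t_n,r_n,e_n,E_n$ be the quantities of Section 2 for $y=y_n$. The letters $c,K$ denote positive constants independent of $n$, which may change from line to line. We do not yet know that $\{x_n\}$ is bounded, so the estimates are made relative to $R_n$. The argument has four steps.

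**Step 1.** We bound the effect of leaving $C$.

We have $g_n\in C$, $\|g_n-z\|\le\sqrt{s_n}$ and $\|y_n-g_n\|\le K\alpha_nR_n$. Concavity gives $\omega(Lt)\le L\omega(t)$ for $L\ge1$. Hence
$$t_n\le K\alpha_nR_n,\qquad r_n\le KR_n,\qquad\|e_n\|\le\omega(t_n)\le K\omega(\alpha_n)R_n. \tag{3.1}$$
Moreover $\|Ty_n-Tp_n\|\le t_n+\lambda\|e_n\|$ and $\|p_n-g_n\|\le\|y_n-g_n\|$. Since $T|_C$ is nonexpansive and $Tz=z$,
$$\|Ty_n-Tg_n\|=o(R_n),\qquad\|Ty_n-z\|\le\min\{r_n,\sqrt{s_n}\}+o(R_n). \tag{3.2}$$

**Step 2.** We show that, for every $\varepsilon>0$ and all large $n$,
$$\|Ty_n-z\|^2\le(1-2\mu\alpha_n)s_n+\varepsilon\alpha_nR_n^2+2\lambda E_n. \tag{3.3}$$

Put $a_n=\Pi(Dy_n-Dz)$. Since $Ty_n-z\in V$, firm nonexpansiveness of $P_C$ gives
$$\|Ty_n-z\|^2\le\langle Ty_n-z,\ y_n-z-\lambda a_n\rangle .$$
Equivalently,
$$\|Ty_n-z\|^2\le\|y_n-z\|^2-\|y_n-Ty_n\|^2-2\lambda\langle a_n,Ty_n-z\rangle .$$
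By (2.4),
$$\begin{aligned}-2\lambda\langle a_n,Ty_n-z\rangle&\le2\lambda E_n-2\lambda d'\|a_n\|^2+2\lambda\|a_n\|\|Ty_n-p_n\|\\&\le2\lambda E_n+\frac\lambda{2d'}\big(t_n+\|y_n-Ty_n\|\big)^2 .\end{aligned}$$
As $\lambda<2d'$, we obtain
$$\|Ty_n-z\|^2\le\|y_n-z\|^2-c\|y_n-Ty_n\|^2+Kt_n^2+2\lambda E_n. \tag{3.4}$$

Put $v=\gamma f(z)-Az$. Expanding $y_n=g_n+\alpha_n(\gamma f(x_n)-Ag_n)$ and using (H2) gives
$$\|y_n-z\|^2\le(1-2\alpha_n\bar\gamma)\|g_n-z\|^2+2\alpha_n\gamma\kappa s_n+2\alpha_n\langle v,g_n-z\rangle+K\alpha_n^2R_n^2 .$$
Let $J_n=\|x_n-g_n\|^2+\|y_n-Ty_n\|^2$. Once $4\alpha_n\bar\gamma\le1$, Lemma 2.1(ii), (3.1) and (3.4) yield
$$\|Ty_n-z\|^2\le(1-2\mu\alpha_n)s_n+\big[2\alpha_n\langle v,g_n-z\rangle-cJ_n\big]+K\alpha_n^2R_n^2+2\lambda E_n .$$

It remains to show that the bracket is eventually at most $\frac\varepsilon2\alpha_nR_n^2$. Suppose that it exceeds this value along a subsequence. On that subsequence $\langle v,g_n-z\rangle>\varepsilon R_n^2/4$, so $R_n$ is bounded. The bracket is positive there, so $J_n\to0$. By (3.2), both $x_n-Gx_n\to0$ and $g_n-Tg_n\to0$ along the subsequence. Lemma 2.1(iii) now gives a weak cluster point $w\in\Im$ with $\langle v,w-z\rangle\ge\varepsilon/4$. This contradicts Lemma 2.1(iv), and (3.3) follows.

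**Step 3.** Put $\delta_n=\omega(\alpha_n)^2$ in case (a) and $\delta_n=0$ in case (b). Fix $a>0$, and put $c_a=\mu a/(1+a)$. We show that there is $K_a>0$ such that, for all large $n$ with $s_n\ge a$,
$$\|Ty_n-z\|^2\le s_n+(K_a\delta_n-c_a\alpha_n)R_n^2. \tag{3.5}$$

For these $n$ we have $\mu s_n\ge c_aR_n^2$. By (3.3), it is enough to prove, for each $\varepsilon>0$ and all large $n$ under consideration, that
$$E_n\le(2\varepsilon\alpha_n+K_\varepsilon\delta_n)R_n^2. \tag{3.6}$$

If $\alpha_n=0$, then $y_n\in C$ and $E_n=0$. Otherwise apply Lemma 2.4 with $\theta=\sqrt{\alpha_n}$. Writing $\zeta_n=\sqrt{\alpha_n}R_n$, we obtain from (3.1) and Young's inequality
$$E_n\le K\big(\|e_n\|^2+\zeta_n\|e_n\|+\zeta_n^{3/2}\|e_n\|^{1/2}\big)\le\varepsilon\alpha_nR_n^2+K_\varepsilon\|e_n\|^2. \tag{3.7}$$
In case (a), this and (3.1) give (3.6).

Consider case (b). If $r_n<\sqrt a/2$, then (3.2) gives $\|Ty_n-z\|\le\frac34\sqrt{s_n}$ for large $n$, and (3.5) follows directly.

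If $r_n\ge\sqrt a/2$, then $p_n$ satisfies (2.2) with a radius independent of $n$. By Lemma 2.5 and (3.1), there is $\eta'>0$ such that $\|e_n\|\le\eta'$ implies $E_n\le\varepsilon\alpha_nR_n^2$. To treat the remaining indices, choose $t'>0$ with $\omega(t')\le\eta'$. If $\|e_n\|>\eta'$, then $t_n>t'$, and concavity gives
$$\|e_n\|\le t_n\,\omega(t')/t'=O(\alpha_nR_n).$$
Now (3.7) gives $E_n\le2\varepsilon\alpha_nR_n^2$ for large $n$. This proves (3.5).

**Step 4.** We conclude that $s_n\to0$.

By convexity, $s_{n+1}\le(1-\beta_n)s_n+\beta_n\|Ty_n-z\|^2$. Let $n$ be large. If $s_n\ge a$, then (3.5) gives
$$1+s_{n+1}\le(1+s_n)(1-bc_a\alpha_n+K_a\delta_n).$$
If $s_n<a$, then (3.2) gives $s_{n+1}\le2a$. Therefore $l_n=\log(1+s_n)$ satisfies
$$l_{n+1}\le\max\{\log(1+2a),\ l_n-bc_a\alpha_n+K_a\delta_n\}.$$
By Lemma 2.2, $\limsup s_n\le2a$. Since $a>0$ is arbitrary, $x_n\to z$. □

The next theorem shows that condition (a) cannot be weakened. In the construction, the extension of $D$ pushes $y_n$ back into $C$, to a depth of order $\omega(\alpha_n)$. The mapping $G$ then returns the iterate to the boundary, displaced sideways by an amount of order $\omega(\alpha_n)^2$. This displacement competes with the viscosity step, which has order $\alpha_n$.

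**Theorem 3.2.** *Suppose that $\operatorname{ri}C\ne\emptyset$ and that the relative boundary of $C$ contains a segment. Let $d,d_1,d_2>0$, $\lambda\in(0,2d)$, $\lambda_i\in(0,2d_i)$ and sequences satisfying* (H3) *be given. Let $\omega$ be a modulus for which $\{\omega(\alpha_n)^2\}$ is not negligible.*

*Then there are gradients $D,D_1,D_2$ of convex functions on $H$ and a constant mapping $f$ such that* (H1)*,* (H2) *and* (1.3) *hold with $A=I$ and $\gamma=1$, but the sequence* (1.2) *started at $x_1=z$ does not converge to $z$, even weakly.*

*Proof.* For $A=I$ and constant $f$, the scheme commutes with translations of the data. We may therefore assume the situation of Lemma 2.3(ii). Write $(\xi,h)$ for $\xi\mathbf i+h\mathbf j$.

**Step 1.** We define the data.

Put $c_1=\min\{1,\lambda_1/d_1\}$ and $c_2=\lambda_2/d_2<2$. Choose $\tau\in(0,1]$ with $\lambda\omega(\tau)\le c_1\ell$. Let $B$ be the closed unit ball of $H$, and define
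$$\begin{aligned}Dx&=-\omega(\langle x,\mathbf j\rangle^-)\,\mathbf j,&\qquad D_1x&=\lambda_1^{-1}\big(c_1(\langle x,\mathbf i\rangle-\ell)^+\,\mathbf i+\ell\,\mathbf j\big),\\ f(x)&=-\tau\mathbf j,&D_2x&=d_2^{-1}\big(P_B(x+\mathbf i)-\mathbf i\big).\end{aligned}$$
The mappings $D$ and $D_1$ are built from continuous nondecreasing functions of single coordinates, and $P_B$ is the gradient of the Huber function. Hence $D,D_1,D_2$ are gradients of convex functions.

The mapping $D$ vanishes on $C$, so (1.1) holds and $VI(C,D)=C$. It satisfies (1.3), because $\langle y,\mathbf j\rangle^-\le\|y-P_Cy\|$. The mapping $D_1$ is inverse strongly monotone with constant $\lambda_1/c_1\ge d_1$. Since $P_B$ is firmly nonexpansive, $D_2$ is $d_2$-inverse strongly monotone.

**Step 2.** We compute the iteration on the rectangle $Q=[0,2\ell]\times[0,c_1\ell]$.

For $\xi\ge0$ put $\rho=\sqrt{(1+\xi)^2+h^2}$ and
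$$\Delta(\xi,h)=1-\frac{1+\xi}\rho=\frac{h^2}{\rho(\rho+1+\xi)}. \tag{3.8}$$
On $Q$ we have $h^2/9\le\Delta\le h^2/2$, since $\ell\le1/2$. For $(\xi,h)\in Q$, formula (2.3) gives
$$P_C(I-\lambda_2D_2)(\xi,h)=(\xi',h'),\qquad \xi'=\xi+c_2\Delta\le2\ell+c_1\ell,\qquad0\le h'\le h .$$
A second application of (2.3) gives
$$G(\xi,h)=(\xi'',0),\qquad\xi''=\xi'-c_1(\xi'-\ell)^+\in[0,2\ell].$$
In particular $0\in\Im$. Since $P_C(-\tau\mathbf j)=0$, the prescribed limit is $z=P_\Im(-\tau\mathbf j)=0$.

If $x_n=(\xi_n,h_n)\in Q$, then $y_n=((1-\alpha_n)\xi_n'',-\tau\alpha_n)$ and
$$Ty_n=\big((1-\alpha_n)\xi_n'',\,k_n\big),\qquad k_n=\big(\lambda\omega(\tau\alpha_n)-\tau\alpha_n\big)^+\le c_1\ell .$$
Thus the sequence started at $0$ stays in $Q$, and
$$\xi_{n+1}=(1-\beta_n)\xi_n+\beta_n(1-\alpha_n)\xi_n'',\qquad h_{n+1}=(1-\beta_n)h_n+\beta_nk_n. \tag{3.9}$$

**Step 3.** We rule out convergence to $0$.

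The sequence lies in a plane, so weak and strong convergence coincide. Suppose that $x_n\to0$. For large $n$ we have $\xi_n''=\xi_n'$ and $\alpha_n\le1/2$. Then (3.9) gives
$$\xi_{n+1}\ge(1-\alpha_n)\xi_n+\frac{bc_2}{18}h_n^2,\qquad h_{n+1}\ge bk_n .$$
With $c=b^3c_2/18$, it follows that $ck_n^2\le\xi_{n+2}-\xi_{n+1}+\alpha_{n+1}\xi_{n+1}$. Summing, we obtain for large $m$ and all $n\ge m$
$$c\sum_{j=m}^nk_j^2\le\Big(2+\sum_{j=m}^n\alpha_j\Big)\sup_{j>m}\xi_j .$$
Hence $\{k_n^2\}$ is negligible. By concavity,
$$\lambda\tau\,\omega(\alpha_n)\le\lambda\omega(\tau\alpha_n)\le k_n+\alpha_n .$$
Since $\{\alpha_n^2\}$ is negligible, so is $\{\omega(\alpha_n)^2\}$. This contradicts the hypothesis. □

**Corollary 3.3.** *Let $\dim H<\infty$. Fix $C$, a modulus $\omega$, constants $d,d_1,d_2>0$, step sizes $\lambda\in(0,2d)$ and $\lambda_i\in(0,2d_i)$, and sequences satisfying* (H3)*. The following are equivalent.*

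(i) *The sequence* (1.2) *converges to $z$ for every $x_1\in C$ and all data satisfying* (H1)*,* (H2) *and* (1.3) *with $D$ monotone on $H$.*

(ii) *The relative boundary of $C$ contains no segment, or $\{\omega(\alpha_n)^2\}$ is negligible.*

*Suppose that the relative boundary contains a segment. For $\omega(t)=Lt^q$ with $L>0$ and $0<q\le1$, statement* (i) *holds if and only if $q>1/2$. For a general modulus,* (i) *holds for all sequences in* (H3) *if and only if $\omega(t)=o(\sqrt t)$.*

*Proof.* In finite dimensions $\operatorname{ri}C\ne\emptyset$. The equivalence therefore follows from Theorems 3.1 and 3.2 and Lemma 2.3(i). The sequence $\{\alpha_n^{2q}\}$ is negligible exactly when $q>1/2$.

If $\omega(t)\neq o(\sqrt t)$, choose $t_j\downarrow0$ in $(0,1]$ and $c>0$ with $\omega(t_j)^2\ge ct_j$. Let $\{\alpha_n\}$ list each $t_j$ in turn $\lceil1/t_j\rceil$ times. This sequence is nonincreasing and admissible in (H3), and $\{\omega(\alpha_n)^2\}$ is not negligible. □

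**Remark 3.4.** The parameters in Theorem 3.2 are arbitrary, so the additional restrictions in Theorem 1.1 do not prevent the failure. For $\omega(t)=Lt^q$, the mapping $D$ constructed there is $q$-Hölder on all of $H$.

The proof of Theorem 3.1 uses (1.3) only at the points $y_n$, and these are bounded when $C$ is bounded. For bounded $C$, the theorem thus covers every monotone $D$ that satisfies (1.1) and is Lipschitz on bounded sets. The admissible range of $\lambda$ depends only on the constant $d$ on $C$.

In infinite dimensions, we do not classify the sets to which neither Theorem 3.1(b) nor Theorem 3.2 applies.

Without monotonicity outside $C$, neither Lipschitz continuity nor rotundity is sufficient.

**Proposition 3.5.** *Let $\dim H\ge2$, let $C\ne H$ contain more than one point, and let $\lambda,L>0$. Take $D_1=D_2=0$, $A=I$ and $\gamma=1$. There are an $L$-Lipschitz mapping $D:H\to H$ vanishing on $C$, a constant mapping $f$ and a point $x_1\in C$ such that, for all sequences in* (H3)*, the scheme* (1.2) *gives $x_n=x_1\ne z$ for every $n$.*

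*Proof.* Let $p$ be the projection of a point outside $C$. The normal cone $N_C(p)$ is closed and differs from both $\{0\}$ and $H$. The unit sphere is connected, so there are unit vectors $\nu\in N_C(p)$ and $\nu'\notin N_C(p)$ as close together as we wish. When they are close enough,
$$Dy=\frac{\langle\nu,y-p\rangle^+}{\lambda\langle\nu,\nu'\rangle}\,(\nu'-\nu)$$
is $L$-Lipschitz. It vanishes on $C$, so $\Im=C$.

Take $f\equiv p+\nu'$ and $x_1=p$. If $x_n=p$, then $y_n=p+\alpha_n\nu'$ and $Ty_n=P_C(p+\alpha_n\nu)=p$. Hence $x_n=p$ for all $n$, whereas $z=P_C(p+\nu')\ne p$. □

## 4 Examples

The first example uses the parameter sequences stated in [2, Example 4.1]. All limits in this section are derived exactly.

**Example 4.1.** Let $H=\mathbb R^2$ with standard basis $\mathbf i,\mathbf j$, let $C=\{(\xi,h):h\ge0\}$, and let $0<q<1$. Put
$$D(\xi,h)=\big(0,-(h^-)^q\big),\qquad D_1\equiv\mathbf j,\qquad D_2x=P_B(x+\mathbf i)-\mathbf i .$$
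Here $D$ is the gradient of the exterior penalty $\operatorname{dist}(\cdot,C)^{1+q}/(1+q)$. Take
$$\lambda=\lambda_1=\lambda_2=\gamma=1,\quad A=I,\quad f\equiv(0,-8),\quad\alpha_n=\frac2{5n},\quad\beta_n=\frac{5n-1}{9n},\quad x_1=0 .$$
The restrictions to $C$ satisfy the hypotheses of Theorem 1.1 with $d=d_1=d_2=1$ and $\kappa=1/4$. They do not depend on $q$, and $z=(0,0)$.

As in (3.9), the iterates satisfy $\xi_n\ge0$, $0\le h_n\le1$ and
$$\begin{aligned}\xi_{n+1}&=(1-\alpha_n\beta_n)\xi_n+\beta_n(1-\alpha_n)\Delta(\xi_n,h_n),\\ h_{n+1}&=(1-\beta_n)h_n+\beta_nk_n,\end{aligned}$$
where $k_n=((8\alpha_n)^q-8\alpha_n)^+$. Since $k_{n+1}/k_n\to1$ and $\beta_n\to5/9$, we have $h_n\sim k_n\sim(8\alpha_n)^q$. By (3.8),
$$\xi_{n+1}=\xi_n+\alpha_n\beta_n\Big(\frac{M_n}{(1+\xi_n)^2}-\xi_n\Big),\qquad M_n\sim\frac{h_n^2}{2\alpha_n}\sim4(8\alpha_n)^{2q-1}.$$

If $q>1/2$, then $x_n\to0$ by Theorem 3.1.

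If $q=1/2$, then $M_n\to4$. The function $4(1+\xi)^{-2}-\xi$ vanishes at $1$, and its derivative on $[0,\infty)$ lies in $[-9,-1]$. Thus
$$|\xi_{n+1}-1|\le(1-\alpha_n\beta_n)|\xi_n-1|+o(\alpha_n)$$
for large $n$, and $\xi_n\to1$.

If $q<1/2$, fix $R>0$. Eventually $M_n\ge R(1+R)^2$. From then on, $\xi_n\le R$ implies $\xi_{n+1}\ge\xi_n+\alpha_n\beta_n(R-\xi_n)$, while $\xi_n\ge R$ implies $\xi_{n+1}\ge R/2$. Hence $\liminf\xi_n\ge R/2$, and so $\xi_n\to\infty$.

| Exponent | Behaviour of $\{x_n\}$ |
|---|---|
| $1/2<q<1$ | converges to the prescribed point $(0,0)$ |
| $q=1/2$ | converges to $(1,0)$ |
| $0<q<1/2$ | tends to infinity in norm |

Table 1: Three outcomes of (1.2) for the same data on $C$.

The exponent $1/2$ is also sharp for the classical hybrid steepest descent method, in which the general system is absent.

**Example 4.2.** Keep $H$ and $C$. Take $D_1=D_2=0$, $A=I$, $f\equiv-\mathbf j$, $\lambda=\gamma=\beta_n=1$, $\alpha_n=1/(n+3)$ and $x_1=0$. For $x=(\xi,h)$ put
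$$Sx=\Big(\frac{\xi+\|x\|}2,\ 0\Big),\qquad Dx=x-Sx-\sqrt{h^-}\,\mathbf j .$$
The mapping $S$ is the firmly nonexpansive mapping $x\mapsto(x+\|x\|\mathbf i)/2$ followed by an orthogonal projection. It is therefore $2/3$-averaged [10], and $I-S$ is $3/4$-inverse strongly monotone. So $D$ is monotone, (1.1) holds with $d=3/4$, and (1.3) holds with $\omega(t)=\frac43t+\sqrt t$. Again $z=0$.

Suppose that $n$ is odd and $h_n=0$. Then $h_{n+1}=\sqrt{\alpha_n}$, and the second coordinate of $y_{n+1}$ is
$$(1-\alpha_{n+1})\sqrt{\alpha_n}-\alpha_{n+1}\ge\tfrac14\sqrt{\alpha_n}.$$
Hence $h_{n+2}=0$, and by induction this pattern holds for every odd $n$. For $\xi\ge0$ we have $\|S(\xi,h)\|^2\ge\xi^2+h^2/4$. Consequently, for odd $n$,
$$\xi_{n+2}^2\ge(1-4\alpha_n)\xi_n^2+\frac{\alpha_n}{64}.$$
Since $\alpha_1=1/4$, induction gives $\|x_n-z\|\ge1/16$ for every odd $n\ge3$.
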